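# Quantum Privacy Loss Classes: The Central Limit Theorem in Quantum Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many weak classical mechanisms together leak like one Gauss mechanism. We determine what happens when the outputs are quantum states, which an adversary can store and measure jointly. To each mechanism we attach a measure ν on frequencies ω ≥ 0, its *privacy loss spectrum*. We prove that a composition of weak mechanisms can be converted into a family of displaced thermal states, and back, with an error that is independent of the output dimensions and eigenvalues. The summed spectrum determines this limit, and different spectra give different limits. The familiar Gauss curve arises exactly when all mass lies at ω = 0. An adversary without quantum memory sees a Gaussian privacy loss of variance ∫dν, whereas the true guarantee at small δ is governed by ∫(sinh ω)/ω dν. Consequently, convolving classical privacy loss distributions can understate ε by an arbitrarily large factor, even when each of them is tight for its own step. We also give a bound that is valid for every number of steps and attains the correct leading constant.

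**Keywords:** quantum differential privacy, composition, central limit theorem, privacy loss, local asymptotic normality

## 1 Introduction

Sommer, Meiser and Mohammadi [1] organized privacy accounting around the privacy loss distribution (PLD). It determines the tight approximate differential privacy (ADP) guarantees of a mechanism, and composition acts on it by convolution. The central limit theorem (CLT) then sorts mechanisms into *privacy loss classes*, each described by a few numbers.

For quantum outputs this reasoning breaks down. Two non-commuting states have no likelihood ratio that serves all tests, and the best attack on n outputs is in general an entangled measurement. Valid composition bounds are known [5, 6]. To our knowledge, the limiting privacy guarantee of general compositions has not been identified, nor have the features of a mechanism on which it depends. This paper settles both points for weak mechanisms with independent outputs.

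### 1.1 Contribution

(*a*) We prove a quantitative CLT for arbitrary, not necessarily identical, weak quantum mechanisms. It provides channels in both directions between the composition and its Gaussian limit, so it covers every attack at once (Theorem 2).

(*b*) We classify the limits. They correspond one-to-one to the finite measures on [0, ∞), and composition adds these measures (Corollary 1, Theorem 3).

(*c*) We give an explicit ADP bound for any finite composition and show that its leading constant is optimal in every class (Theorems 1 and 4).

(*d*) We determine exactly how much quantum memory helps at small δ, and by how much classical PLD accounting errs (Theorem 5).

**Informal Theorem 2 (The CLT for quantum ADP):** *Suppose the i-th mechanism is $\varepsilon_i$-differentially private, and put $\alpha=\max_i\varepsilon_i$ and $B=\sum_i\varepsilon_i^2$. On any two neighboring inputs, the composition and the Gaussian model with the same spectrum simulate each other up to trace distance $C(\alpha\ln^2(e+B))^{1/8}$, where C is an absolute constant.*

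## 2 Overview

Let ρ and σ be the outputs on two neighboring inputs, and write ρ − σ in an eigenbasis of σ. An entry that connects the eigenvalues $\lambda_j$ and $\lambda_k$ has *frequency* $|\ln(\lambda_k/\lambda_j)|$. For commuting states only frequency zero occurs. Under composition, the entries of frequency near ω > 0 act together like one displaced harmonic oscillator at inverse temperature ω. The entries of frequency near zero act like a classical Gauss mechanism.

**Proof idea:** The square root Φ of a thermal state displaced by z satisfies
$$(a-z)\Phi=e^{-\omega/2}\,\Phi\,(a-z),$$
where a is the annihilation operator. We show that approximate solutions of this equation suffice to move a displacement into an actual oscillator by a unitary (Lemma 4). For a product state, the defect in the equation is controlled by a sum of single-step variances. This is why the dimension never enters. Low frequencies are handled by a gentle measurement (Lemma 5).

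**Worst-case pairs:** Like [1], we analyze one pair of outputs per step. Suppose that for every query the output pair of step i is the image of a fixed pair under some channel. Then an adaptive interaction is a post-processing of the product of the fixed pairs, and our upper bounds apply to it. Inputs that are entangled across steps are outside our scope.

## 3 Related Work

The CLT of [1] concerns a fixed classical mechanism. Dong, Roth and Su [2] treat increasingly weak steps with a bounded total loss and obtain a one-parameter Gaussian limit. We work in their regime. Pandey, Maleki and Kulkarni [3] study the non-Gaussian classical limits that rare events produce. Our limits involve no rare events. For a fixed quantum pair, where ε grows linearly in n, the counterpart of [1] is second-order hypothesis testing [7].

Quantum differential privacy goes back to [4], and its formulation through hockey-stick divergences to Hirche, Rouzé and Stilck França [5]. Alabi and Nuradha [6] prove advanced composition bounds for product channels on product inputs. Hirche and Tomamichel [8] show that Rényi divergences built from hockey-stick divergences are not additive. This already excludes an exact convolution rule. Theorem 5 determines the size of the failure in the CLT limit.

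The closest work is on quantum local asymptotic normality. Guţă and Kahn [9] construct channels between identical copies of a state and displaced thermal states. They treat a whole local parameter family, but in fixed dimension and around a fixed state with distinct positive eigenvalues. There are extensions to pure states and to fixed low-rank states [10]. Weaker notions of convergence, which do not provide channels in both directions, are developed in [11]. We treat two hypotheses, and allow the dimensions, eigenvalues and states to vary arbitrarily with the step and with n. In particular, the limiting spectrum may be continuous.

Transferring collective fluctuations to a bosonic field is an idea of Guţă, Janssens and Kahn [12]. Our use of a characterizing equation follows the pattern of Stein's method. Expressing quantum Fisher informations as integrals against one spectral density is known from linear response theory [13].

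## 4 Privacy Loss Space

This section defines the spectrum and derives a finite composition bound from it. All proofs are in Appendix B.

**Notation.** Each mechanism has a finite-dimensional output space. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant C.

| Symbol | Meaning |
|---|---|
| $\Vert M\Vert$, $\Vert M\Vert_2$ | operator norm, Hilbert–Schmidt norm |
| $T(\rho,\sigma)$ | trace distance $\frac12\Vert\rho-\sigma\Vert_1$ |
| $[\omega]$ | unit point mass at ω |
| $\Gamma_\mu$ | ADP-graph of $(\mathcal N(\mu,1),\mathcal N(0,1))$, computed in [1, Theorem 5] |

### 4.1 Approximate Differential Privacy

**Definition 4.1 (ADP).** The *ADP-graph* of a pair of states $E=(\rho,\sigma)$ is
$$\delta_E(\varepsilon)=\max_{0\le M\le1}\operatorname{Tr}M(\rho-e^\varepsilon\sigma).$$
The pair is *(ε, δ)-ADP* if this value is at most δ for both orders of the states. It is *ε-DP* if it is (ε, 0)-ADP, that is, if $e^{-\varepsilon}\sigma\le\rho\le e^\varepsilon\sigma$. The *composition* of pairs $(\rho_i,\sigma_i)$ is $(\bigotimes_i\rho_i,\bigotimes_i\sigma_i)$.

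The states of an ε-DP pair have the same support, so we take them to be invertible.

**Definition 4.2 (Le Cam distance).** $\Delta(E,F)$ is the infimum of all η such that some channel maps the two states of E to within trace distance η of the respective states of F, and some channel does the same from F to E.

This distance satisfies the triangle inequality and does not grow when both sides are composed with a common pair. Moreover,
$$|\delta_E(\varepsilon)-\delta_F(\varepsilon)|\le(1+e^\varepsilon)\,\Delta(E,F).\tag{1}$$

### 4.2 The Privacy Loss Spectrum

**Definition 4.3 (Spectrum).** Let $\sigma=\sum_j\lambda_j|j\rangle\langle j|$, $D=\rho-\sigma$ and $\omega_{jk}=\ln(\lambda_k/\lambda_j)$. The *privacy loss spectrum* of (ρ, σ) is
$$\nu=\sum_{j,k}\frac{2|D_{jk}|^2}{\lambda_j+\lambda_k}\,\big[\,|\omega_{jk}|\,\big].$$
For a finite measure ν on [0, ∞), put
$$\mu_0^2=\int d\nu,\qquad \mu_1^2=\int\frac\omega2\coth\frac\omega2\,d\nu,\qquad \mu_2^2=\int\frac{\sinh\omega}{\omega}\,d\nu .$$

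Computing the spectrum takes one diagonalization. The three integrands equal 1 at ω = 0. For ω > 0 each is strictly smaller than the next.

**Lemma 1.** *For an ε-DP pair with ε ≤ 1:*

1. *The largest χ²-divergence obtainable by a measurement is $\mu_0^2$.*
2. *The relative entropy $\mathrm{KL}(\rho\Vert\sigma)$ is within a factor $e^{\pm\varepsilon}$ of $\mu_1^2/2$.*
3. *$\mu_2^2\le4\varepsilon^2$, and $\nu((\Lambda,\infty))\le16\varepsilon^2e^{-\Lambda}$ for all Λ ≥ 0.*

An *array* is a finite list of pairs $(\rho_i,\sigma_i)$, the i-th of which is $\varepsilon_i$-DP. We write E for its composition, $\alpha=\max_i\varepsilon_i$ and $B=\sum_i\varepsilon_i^2$. Its *spectrum* ν is the sum of the spectra of its pairs, and S is the total mass of ν.

### 4.3 Inner Pairs

Steps with δ > 0 reduce to the pure case.

**Lemma 2.** *Let (ρ, σ) be (ε, δ)-ADP with ε > 0, and let $N=(\rho-e^\varepsilon\sigma)_++(\sigma-e^\varepsilon\rho)_+$. The normalizations of $\rho+N/\varepsilon$ and $\sigma+N/\varepsilon$ form an ε-DP pair, the* inner pair. *Its states are within trace distance 2δ/ε of ρ and σ.*

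Theorem 2 therefore extends to $(\varepsilon_i,\delta_i)$-ADP steps. One uses the spectra of the inner pairs and adds $2\sum_i\delta_i/\varepsilon_i$ to the error.

### 4.4 A Spectral ADP Bound

**Theorem 1 (Composition).** *Consider an array with α ≤ 1. Let 0 < δ < 1 and $L=\ln(1/\delta)$. Its composition is (ε, δ)-ADP with*
$$\varepsilon=\tfrac12e^{\alpha}\Big(\sqrt{2L}+e^{\alpha/2}\mu_2\Big)^2-L .$$

As α → 0, this tends to $\mu_2\sqrt{2L}+\mu_2^2/2$. Theorem 4 shows that $\mu_2$ cannot be lowered.

## 5 Privacy Loss Classes

Let a be the annihilation operator of one bosonic mode. For ω > 0 and real z, the displaced thermal state is
$$\tau_{\omega,z}=(1-e^{-\omega})\,e^{-\omega(a^\dagger-z)(a-z)}.$$

**Definition 5.1 (Gauss pair).** Let $\nu=\sum_jm_j[\omega_j]$ have finite support. The pair $G_\nu$ is the composition of the following pairs, one for each j:

- $(\mathcal N(\sqrt{m_j},1),\mathcal N(0,1))$ if $\omega_j=0$;
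- $(\tau_{\omega_j,z_j},\tau_{\omega_j,0})$, where $z_j\ge0$ and $4z_j^2\tanh(\omega_j/2)=m_j$, if $\omega_j>0$.

We write $\delta_\nu$ for its ADP-graph. A reflection exchanges the two states, so their order does not matter.

**Lemma 3.** *Let $\nu=\sum_jm_j[\omega_j]$ and $\nu'=\sum_jm_j'[\omega_j']$ have total masses S and S′, and let $|\omega_j-\omega_j'|\le\theta$ for all j. Frequencies may repeat.*

1. *$\Delta(G_\nu\otimes G_{\nu'},G_{\nu+\nu'})=0$.*
2. *If $m_j'\le e^{-\theta}m_j$ for all j, some channel maps $G_\nu$ exactly to $G_{\nu'}$.*
3. *$\Delta(G_\nu,G_{\nu'})\lesssim\theta\sqrt{S+S'}+\big(\sum_j(\sqrt{m_j}-\sqrt{m_j'})^2\big)^{1/2}$.*

Suppose finitely supported measures $\nu_k$ converge weakly to a finite measure ν. Delete their tails and round to a fine grid whose positive cut points are ν-null. Lemma 3 then shows that the pairs $G_{\nu_k}$ are Cauchy for Δ. By (1), $\delta_\nu:=\lim_k\delta_{\nu_k}$ is well defined. We call it the graph of the *privacy loss class* ν.

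### 5.1 The Central Limit Theorem of Quantum ADP

**Theorem 2 (CLT).** *Every array satisfies*
$$\Delta(E,G_\nu)\lesssim\big(\alpha\ln^2(e+B)\big)^{1/8}.\tag{2}$$
*More precisely, if $1/\eta\ge3$ is an integer, $\Lambda\ge\ln(1/\eta)$ and $\alpha\Lambda^2\le\eta^7$, then*
$$\Delta(E,G_\nu)\lesssim(1+S)\,\eta+\sqrt{\nu((\Lambda,\infty))}.\tag{3}$$

We have not optimized the exponent or computed the constant.

**Corollary 1.** *If a sequence of arrays has α → 0 and its spectra converge weakly to a finite measure ν, then its ADP-graphs converge to $\delta_\nu$, for both orders of the states. Every finite measure on [0, ∞) arises in this way, already for qubit outputs.*

The proof rests on two conversion lemmas. The first treats positive frequencies.

**Lemma 4 (Swap).** *Let $A_b$ be finitely many matrices, $z_b\in\mathbb R$, $\omega_b>0$ and $q_b=e^{-\omega_b/2}$. Let $\Psi_0$ be Hermitian with $\Vert\Psi_0\Vert_2=1$, and put*
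$$K=\sum_bz_b(A_b^\dagger-A_b),\qquad\Psi_c=e^{cK}\Psi_0e^{-cK},\qquad\tau_z=\bigotimes_b\tau_{\omega_b,z_b}.$$
*Suppose that for all c ∈ [0, 1],*
$$\sum_b\frac{\Vert(A_b-cz_b)\Psi_c-q_b\Psi_c(A_b-cz_b)\Vert_2^2}{1-q_b^2}\le\kappa^2 .\tag{4}$$
*Then a unitary U that depends only on the $A_b$ satisfies*
$$T\big(U(\Psi_1^2\otimes\tau_0)U^\dagger,\ \Psi_0^2\otimes\tau_z\big)\le\pi\kappa .$$

The second treats frequencies near zero.

**Lemma 5 (Gentle measurement).** *Let $Y_i$ be Hermitian with $\Vert Y_i\Vert\le\beta\le1$, $\operatorname{Tr}\sigma_iY_i=0$ and*
$$\Vert[Y_i,\sqrt{\sigma_i}]\Vert_2\le\theta\Vert Y_i\sqrt{\sigma_i}\Vert_2 .$$
*Put $\sigma=\bigotimes_i\sigma_i$, $Y=\sum_iY_i$ and $v=\sum_i\operatorname{Tr}\sigma_iY_i^2$. Let $\rho^Y$ be the normalization of $e^{Y/2}\sigma e^{Y/2}$. For every h ∈ (0, 1],*
$$\Delta\big((\rho^Y,\sigma),G_{v[0]}\big)\lesssim h+\theta\sqrt v/h+\beta v/h^3 .$$

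### 5.2 Different Spectra Give Different Classes

**Theorem 3 (Uniqueness).**

1. *Let two sequences of arrays as in Corollary 1 have limiting spectra ν and ν′. If the distance Δ between their compositions tends to zero, then ν = ν′.*
2. *If ν and ν′ have finite support and $\delta_{k\nu}=\delta_{k\nu'}$ for all $k\in\mathbb N$, then ν = ν′.*

The classes thus form an infinite-dimensional cone, in which classical mechanisms occupy one ray.

### 5.3 ADP for a Privacy Loss Class

**Theorem 4 (Sharp tail).** *Let $0<\mu_2<\infty$, let $\varepsilon_\nu(\delta)$ be the least ε ≥ 0 with $\delta_\nu(\varepsilon)\le\delta$, and put $L=\ln(1/\delta)$. Then*
$$\varepsilon_\nu(\delta)\le\mu_2\sqrt{2L}+\frac{\mu_2^2}2\qquad\text{and}\qquad\lim_{\delta\to0}\frac{\varepsilon_\nu(\delta)}{\sqrt{2L}}=\mu_2 .$$

## 6 Evaluation

We compare the true guarantee with two natural substitutes.

A *memoryless adversary* measures each output on arrival. It may choose each measurement based on earlier outcomes, but it keeps no quantum state.

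The *classical accountant* replaces each step by a pair of probability distributions with the same ADP-graph in both orders, and convolves their PLDs. Such distributions exist because every trade-off function is realized classically [2, Proposition 2.2].

**Theorem 5.** *Consider a sequence of arrays with α → 0, bounded B, and limiting spectrum ν ≠ 0.*

1. *The ADP-graph against memoryless adversaries converges to $\Gamma_{\mu_0}$.*
2. *The graph reported by the classical accountant converges to $\Gamma_{\mu_1}$.*
3. *The true limit $\delta_\nu$ equals some $\Gamma_\mu$ if and only if ν is concentrated at 0.*

In the three limits, ε is asymptotic to $\mu_0\sqrt{2L}$, $\mu_1\sqrt{2L}$ and $\mu_2\sqrt{2L}$ as δ → 0. Hence the classical accountant is unsound for *every* such class with mass away from zero. For a single frequency,
$$\frac{\mu_2}{\mu_0}=\sqrt{\frac{\sinh\omega}{\omega}},\qquad\frac{\mu_2}{\mu_1}=\frac{\sinh(\omega/2)}{\omega/2},$$
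and both ratios are unbounded. The table evaluates the noisy qubit of Appendix A, whose smaller eigenvalue is p, at $\mu_0=1$.

| p | memoryless, $\mu_0$ | classical accountant, $\mu_1$ | true, $\mu_2$ |
|---|---|---|---|
| 0.1 | 1 | 1.17 | 1.42 |
| 0.01 | 1 | 1.53 | 3.28 |
| 0.001 | 1 | 1.86 | 8.50 |

## 7 Conclusion and Future Work

Weak quantum mechanisms have privacy loss classes, and each class is a measure. This measure determines the composition up to simulation in both directions, uniformly over dimensions. One integral of it gives the sharp guarantee at small δ.

Three questions remain open: the best exponent in (2), the limits that appear when rare large losses are allowed, and whether $\delta_\nu\le\Gamma_{\mu_2}$ holds at every ε.

## A Examples

**Noisy qubit.** Let $0<p\le\frac12$ and
$$\sigma=\begin{pmatrix}1-p&0\\0&p\end{pmatrix},\qquad\rho=\sigma+\frac12\sqrt{\frac mn}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
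For large n, the array of n copies has $\alpha=O(n^{-1/2})$, bounded B, and spectrum exactly $m\,[\ln\frac{1-p}p]$. Concatenating such arrays realizes every finitely supported spectrum with α arbitrarily small.

**Classical mechanisms.** If ρ and σ commute, then $\nu=\chi^2(\rho\Vert\sigma)\,[0]$. Corollary 1 then reduces to the Gaussian limit of [2].

## B Proofs

For unit Hilbert–Schmidt operators $\psi_i,\psi_i'$ we use two elementary facts. The first is
$$T\Big(\bigotimes_i\psi_i\psi_i^\dagger,\bigotimes_i\psi_i'\psi_i'^\dagger\Big)^2\le1-\prod_i|\langle\psi_i,\psi_i'\rangle|^2\le\sum_i\Vert\psi_i-\psi_i'\Vert_2^2 .\tag{5}$$
It holds because ψ, viewed as a vector, purifies $\psi\psi^\dagger$.

The second is additivity of variances. If the linear map $\mathcal T_i$ acts on the i-th factor, then
$$\Big\Vert\sum_i\big(\mathcal T_i-\langle\psi_i,\mathcal T_i\psi_i\rangle\big)\bigotimes_l\psi_l\Big\Vert_2^2\le\sum_i\Vert\mathcal T_i\psi_i\Vert_2^2,\tag{6}$$
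because the summands on the left are orthogonal.

**Proof of Lemma 1.** The χ²-divergence after a measurement is the measured Fisher information of $\sigma+tD$ at t = 0. Its maximum is $\sum_{jk}2|D_{jk}|^2/(\lambda_j+\lambda_k)$ by [14]. This is part 1.

With $\rho_t=\sigma+tD$, Taylor's formula gives
$$\mathrm{KL}(\rho\Vert\sigma)=\int_0^1(1-t)\int_0^\infty\operatorname{Tr}\big[D(\rho_t+u)^{-1}D(\rho_t+u)^{-1}\big]\,du\,dt .$$
The inner integral is decreasing and homogeneous of degree −1 in $\rho_t$, and it equals $\mu_1^2$ at σ. Since $e^{-\varepsilon}\sigma\le\rho_t\le e^\varepsilon\sigma$, part 2 follows.

Put $Z=\sigma^{-1/2}D\sigma^{-1/2}$, so that $\Vert Z\Vert\le2\varepsilon$. Entry (j, k) has mass at most $2e^{-|\omega_{jk}|}(\lambda_j+\lambda_k)|Z_{jk}|^2$. Its contribution to $\mu_2^2$ is $|Z_{jk}|^2$ times the logarithmic mean of $\lambda_j$ and $\lambda_k$, which is at most their arithmetic mean. Summing and using $\operatorname{Tr}\sigma Z^2\le4\varepsilon^2$ gives part 3. □

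**Proof of Lemma 2.** We have
$$\rho+N/\varepsilon\le e^\varepsilon\sigma+(1+\varepsilon)N/\varepsilon\le e^\varepsilon(\sigma+N/\varepsilon),$$
and likewise with the states exchanged. Both operators have the same trace, and $\operatorname{Tr}N\le2\delta$. □

**Proof of Theorem 1.** For t ∈ [0, 1] let
$$\rho_{i,t}=\sigma_i+tD_i,\qquad R_t=\bigotimes_i\rho_{i,t},\qquad Z_i=\rho_{i,t}^{-1/2}D_i\rho_{i,t}^{-1/2},\qquad Z=\sum_iZ_i .$$
Then $R_t'=R_t^{1/2}ZR_t^{1/2}$ and $\Vert Z_i\Vert\le\gamma:=e^\alpha-1$.

Stahl's theorem [15] states that, for Hermitian H and Z, the function $s\mapsto\operatorname{Tr}e^{H+sZ}$ is the Laplace transform of a positive measure on the convex hull of the spectrum of Z. For $H=\ln\rho_{i,t}$ and $Z_i$, differentiation at s = 0 shows that this measure has mass 1, mean 0 and variance
$$\int_0^1\operatorname{Tr}\big[D_i\rho_{i,t}^{-u}D_i\rho_{i,t}^{u-1}\big]\,du .$$
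At t = 0 these variances sum to $\mu_2^2$. By operator monotonicity and $\rho_{i,t}\ge e^{-\alpha}\sigma_i$, they always sum to at most $V=e^\alpha\mu_2^2$. Bernstein's moment bound gives, for $|s|<3/\gamma$,
$$\ln\operatorname{Tr}e^{\ln R_t+sZ}\le\frac{Vs^2}{2(1-\gamma|s|/3)} .$$

Fix a test $M\ne0,1$, and put $p_t=\operatorname{Tr}MR_t$ and $y=-\ln p_t>0$. The state $N=R_t^{1/2}MR_t^{1/2}/p_t$ satisfies $N\le e^yR_t$, so $\mathrm{KL}(N\Vert R_t)\le y$. Also $y'=-\operatorname{Tr}NZ$. The Gibbs variational principle yields
$$s\operatorname{Tr}NZ\le y+\ln\operatorname{Tr}e^{\ln R_t+sZ}.$$
Optimizing over s of either sign gives $|y'|\le\sqrt{2Vy}+\gamma y/3$.

Thus $u=\sqrt{2y}$ obeys $|u'|\le\sqrt V+\gamma u/6$. Since $\gamma/3\le\alpha$, we get $u_0\le e^{\alpha/2}(u_1+\sqrt V)$. If $p_1>\delta$, then $u_1<\sqrt{2L}$, and
$$\ln(p_1/p_0)=\tfrac12(u_0^2-u_1^2)\le\tfrac12e^\alpha(u_1+\sqrt V)^2-\tfrac12u_1^2\le\varepsilon .$$
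So $p_1\le e^\varepsilon p_0+\delta$ in all cases. The argument applies equally with t = 0 and t = 1 exchanged. □

**Proof of Lemma 3.** We use standard facts on Gaussian states [16]. An orthogonal mixing of modes of equal frequency preserves their thermal state and can move the whole displacement into one mode. The same holds for classical coordinates. This proves part 1.

Let $\bar n=1/(e^\omega-1)$. An attenuator multiplies $z^2$ and $\bar n$ by a common factor at most 1. It raises ω and preserves $m(1+e^\omega)$. An amplifier multiplies $z^2$ and $\bar n+1$ by a common factor at least 1. It lowers ω and preserves $m(1+e^{-\omega})$.

To leave frequency 0, map the observation x to the coherent state of amplitude $\sqrt{\bar n/2}\,(x+ix')$ with $x'\sim\mathcal N(0,1)$. This also preserves $m(1+e^\omega)$. To reach frequency 0, measure $a+a^\dagger$, which preserves m.

In every case, a move by θ retains at least the fraction $e^{-\theta}$ of the mass. Surplus mass can be discarded by part 1. This proves part 2.

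Two displaced states of equal frequency and masses m, m′ have squared fidelity $\exp(-(\sqrt m-\sqrt{m'})^2/4)$. Map $G_\nu$ exactly to the pair with masses $e^{-\theta}m_j$ at the frequencies $\omega_j'$, and bound the remaining trace distance by the fidelity. Doing the same in the other direction gives part 3. □

**Proof of Lemma 4.** Let
$$W=\sum_b\big(A_b\otimes a_b^\dagger-A_b^\dagger\otimes a_b\big).$$
Finite-particle vectors are analytic for W, so W is essentially skew-adjoint. Put $U=e^{\pi W/2}$. For $t\in[0,\pi/2]$ define
$$\Phi_t=\sqrt{\tau_{z\sin t}},\qquad\Theta_t=\Psi_{\cos t}\otimes\Phi_t .$$
The matrix entries of $\Theta_t$ decay faster than any power of the particle number, which justifies the differentiations below.

With $K'=\sum_bz_b(a_b^\dagger-a_b)$, we have $\Theta_t'=[K'\cos t-K\sin t,\ \Theta_t]$. Set $\tilde A_b=A_b-z_b\cos t$ and $\tilde a_b=a_b-z_b\sin t$. Expanding gives
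$$W=K'\cos t-K\sin t+\tilde W,\qquad\tilde W=\sum_b\big(\tilde A_b\otimes\tilde a_b^\dagger-\tilde A_b^\dagger\otimes\tilde a_b\big).$$
Hence $\Theta_t'-[W,\Theta_t]=-[\tilde W,\Theta_t]$.

Since $\Phi_t\tilde a_b^\dagger=q_b\tilde a_b^\dagger\Phi_t$,
$$[\tilde A_b\otimes\tilde a_b^\dagger,\Theta_t]=\big(\tilde A_b\Psi_{\cos t}-q_b\Psi_{\cos t}\tilde A_b\big)\otimes\tilde a_b^\dagger\Phi_t .$$
The operators $\tilde a_b^\dagger\Phi_t$ are orthogonal, with squared norms $1/(1-q_b^2)$. By (4), the sum of these commutators has norm at most κ. The remaining terms of $[\tilde W,\Theta_t]$ form the adjoint of that sum.

Therefore $e^{-tW}\Theta_te^{tW}$ moves with speed at most 2κ, and $\Vert U\Theta_0U^\dagger-\Theta_{\pi/2}\Vert_2\le\pi\kappa$. Now apply (5). □

**Proof of Lemma 5.** Let $\varphi_h$ be the density of $\mathcal N(0,h^2)$, and measure with the operators $M_x=\varphi_h(Y-x)^{1/2}$. Let p and p′ be the outcome densities under σ and $\rho^Y$.

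*Outcomes.* In both cases the outcome is a sum of independent variables $Y_i$ plus $\mathcal N(0,h^2)$ noise. Put $v_i=\operatorname{Tr}\sigma_iY_i^2$. Under $\rho^Y$ the law of $Y_i$ is tilted by $e^y$, so its first two moments are $v_i+O(\beta v_i)$. All third absolute moments are $O(\beta v_i)$.

For any set J, the first three derivatives of $1_J*\varphi_h$ are $O(h^{-3})$. Replacing the summands one at a time by Gaussians shows that p and p′ are within total variation $O(\beta v/h^3)$ of $\mathcal N(0,v+h^2)$ and $\mathcal N(v,v+h^2)$. Dividing the outcome by $\sqrt{v+h^2}$ gives the forward channel, because $|v/\sqrt{v+h^2}-\sqrt v|\le h$.

*Disturbance.* The channel $\mathcal D=\int M_x(\cdot)M_x\,dx$ is the average of conjugation by $e^{itY}$ over $t\sim\mathcal N(0,1/(4h^2))$. Let $\psi_i$ be either $\sqrt{\sigma_i}$ or the normalization of $e^{Y_i/2}\sqrt{\sigma_i}$. In both cases $\Vert[Y_i,\psi_i]\Vert_2\lesssim\theta\sqrt{v_i}$.

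By (6), conjugation by $e^{itY}$ moves $\bigotimes_i\psi_i$ by $O(|t|\theta\sqrt v)$, up to a phase. So $\mathcal D$ moves σ and $\rho^Y$ by $O(\theta\sqrt v/h)$ in trace distance.

*Reconstruction.* Let $\mathcal R$ prepare $M_x\sigma M_x/p(x)$ from x. It maps p to $\mathcal D(\sigma)$. Completing the square gives
$$M_xe^{Y/2}=e^{x/2+h^2/4}M_{x+h^2}.$$
Thus the state left by $\rho^Y$ at outcome x equals the state left by σ at outcome $x+h^2$. Hence $\mathcal R$ maps $p'(\cdot-h^2)$ to $\mathcal D(\rho^Y)$.

The backward channel multiplies its input by $\sqrt{v+h^2}$ and applies $\mathcal R$. The claim follows from the preceding estimates and $|\sqrt{v+h^2}-\sqrt v|\le h$. □

**Proof of Theorem 2.** We first prove (3). Put
$$w=\eta^4,\qquad b_0=\eta^{-2},\qquad m=\lceil\Lambda/w\rceil,\qquad s_*=\eta^6/\Lambda,\qquad\alpha'=\alpha\Lambda/w\le\eta^3 .$$
We omit the index i in statements about a single pair.

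*Step 1: Tangent vectors and bands.* Let $\Omega=\sqrt\sigma$, and define Hermitian matrices ξ and X by
$$\Omega\xi+\xi\Omega=D,\qquad\Omega X+X\Omega=\xi .$$
The solution map $M\mapsto\int_0^\infty e^{-t\Omega}Me^{-t\Omega}dt$ preserves order. From $\pm D\le2\alpha\sigma$ we obtain $\pm\xi\le\alpha\Omega$, then $\Vert X\Vert\le\alpha/2$, and then $\Vert\xi\Vert_2\le\alpha$. Also $\langle\Omega,\xi\rangle=\frac12\operatorname{Tr}D=0$.

Entry (j, k) contributes the mass $g(\omega_{jk})|\xi_{jk}|^2$ to the spectrum, where
$$g(\omega)=2+2\operatorname{sech}(\omega/2)\in[2,4].$$
In particular, $\sum_i\Vert\xi_i\Vert_2^2\le S$.

Give the index j the level $\lfloor-\ln\lambda_j/w\rfloor$. The *band* $M_b$ of a matrix M keeps the entries whose row level exceeds their column level by b. These entries satisfy $|\omega_{jk}-bw|<w$. Distinct bands are orthogonal. A band consists of blocks with disjoint rows and columns, so its operator norm is the largest block norm. In particular, $\Vert M_b\Vert\le\Vert M\Vert$.

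Let $\xi^{\rm low}$ and $\xi^{\rm high}$ collect the bands with $|b|<b_0$ and $|b|>m$, respectively. Then $\sum_i\Vert\xi_i^{\rm high}\Vert_2^2\le\nu((\Lambda,\infty))$.

*Step 2: Linearizing the square root.* We claim that
$$\Vert\sqrt\rho-\Omega-\xi\Vert_2\lesssim\alpha'\Vert\xi\Vert_2+\Vert\xi^{\rm high}\Vert_2 .\tag{7}$$
Let $\zeta=\sqrt\rho-\Omega$. Since $D=\Omega\zeta+\zeta\sqrt\rho$, the matrix $F=\xi-\zeta$ solves $\Omega F+F\sqrt\rho=\xi\zeta$.

Write this equation in the eigenbases of σ and ρ. It shows that the solution for a right-hand side M has norm at most $\min(\Vert\Omega^{-1}M\Vert_2,\Vert M\rho^{-1/2}\Vert_2)$. As $\Vert\zeta\rho^{-1/2}\Vert\le1+e^{\alpha/2}\le3$, we first get $\Vert\zeta\Vert_2\le4\Vert\xi\Vert_2$. Splitting ξ on the right-hand side then gives
$$\Vert F\Vert_2\le4\Vert\xi\Vert_2\sum_{|b|\le m}\Vert\Omega^{-1}\xi_b\Vert+3\Vert\xi^{\rm high}\Vert_2 .$$

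With $Z=\Omega^{-1}D\Omega^{-1}$, we have $\Omega^{-1}\xi=\int_0^\infty e^{-t\Omega}Z\Omega e^{-t\Omega}dt$. On one column level, the eigenvalues of Ω differ by a factor at most $e^{w/2}$. Each block of $\Omega^{-1}\xi$ therefore has norm at most $e^{w/2}\Vert Z\Vert\lesssim\alpha$. Since $m\alpha\lesssim\alpha'$, this proves (7).

*Step 3: Modes.* For b > 0 put
$$s_b=\sum_i\Vert\xi_{i,b}\Vert_2^2,\qquad\omega_b=bw,\qquad q_b=e^{-\omega_b/2},\qquad t_b=\tanh(\omega_b/4)=\frac{1-q_b}{1+q_b}.$$
Let $I=\{b:\ b_0\le b\le m,\ s_b\ge s_*\}$. The omitted bands in this range have total mass $\lesssim ms_*\lesssim\eta^2$. For $b\in I$ define
$$A_b=\frac1{\sqrt{s_bt_b}}\sum_iX_{i,-b},\qquad z_b=\sqrt{s_b/t_b}.$$
The operator K of Lemma 4 is then $\sum_iK_i$, where
$$K_i=\sum_{b\in I}\frac{X_{i,b}-X_{i,-b}}{t_b}.$$
Put also $Y_i=4\sum_{|b|<b_0}X_{i,b}$, so that $Y_i\Omega_i+\Omega_iY_i=4\xi_i^{\rm low}$.

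From $1/t_b\le1+4/(bw)$ and $\ln m\lesssim\Lambda$, we get
$$\Vert K_i\Vert\lesssim\alpha',\qquad\Vert Y_i\Vert\le4\alpha b_0\lesssim\min(\alpha',\eta^5),\qquad\sum_{b\in I}t_b^{-2}\lesssim\Lambda\eta^{-6}.\tag{8}$$

In a band $b\in I$, the Hermitian matrix $[K_i,\Omega_i]$ has the entries of $\xi_i$ multiplied by $\tanh(\omega_{jk}/4)/t_b$. By monotonicity and concavity of tanh, this factor lies in $[1-1/b,\,1+1/b]$. Outside the bands $\pm I$ the matrix vanishes.

Let $\psi_i(c)$ be the Hilbert–Schmidt normalization of
$$e^{cK_i}\,e^{Y_i/4}\,\Omega_i\,e^{Y_i/4}\,e^{-cK_i},$$
and let $\Psi_c=\bigotimes_i\psi_i(c)$. For a single pair we have the identities
$$e^{Y/4}\Omega e^{Y/4}=\Omega+\int_0^1e^{uY/4}\xi^{\rm low}e^{uY/4}du,\qquad e^{cK}\Omega e^{-cK}=\Omega+\int_0^ce^{uK}[K,\Omega]e^{-uK}du .$$
Since $\xi^{\rm low}\perp\Omega$, the normalizing factor is $1+O(\alpha'\Vert\xi\Vert_2)$. Hence, for c ∈ [0, 1],
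$$\psi_i(c)=\Omega_i+\xi_i^{\rm low}+c[K_i,\Omega_i]+r_i,\qquad\Vert r_i\Vert_2\lesssim\alpha'\Vert\xi_i\Vert_2 .\tag{9}$$
Comparing (7) with (9) at c = 1 and using (5), we obtain
$$T\Big(\bigotimes_i\rho_i,\ \Psi_1^2\Big)\lesssim(1+S)\eta+\sqrt{\nu((\Lambda,\infty))}.\tag{10}$$

*Step 4: Verifying (4).* Fix $b\in I$ and c. Write $\psi_i(c)=\Omega_i+e_i$, where $e_i$ is Hermitian and $\Vert e_i\Vert_2\lesssim\Vert\xi_i\Vert_2$. Define
$$\mathcal T_iM=X_{i,-b}M-q_bMX_{i,-b}.$$
The adjoint of $\mathcal T_i\Omega_i$ lies in band b and has entries $X_{jk}\sqrt{\lambda_k}\,(e^{-\omega_{jk}/2}-q_b)$. These have modulus at most $wq_b|\xi_{jk}|$. Also $\Vert\mathcal T_ie_i\Vert_2\le\alpha\Vert e_i\Vert_2$. Thus
$$\Big(\sum_i\Vert\mathcal T_i\psi_i\Vert_2^2\Big)^{1/2}\lesssim wq_b\sqrt{s_b}+\alpha\sqrt S .$$

For the means, $\langle\psi_i,\mathcal T_i\psi_i\rangle=(1-q_b)\operatorname{Tr}\psi_i^2X_{i,-b}$. Since $\operatorname{Tr}\sigma_iX_{i,-b}=0$,
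$$\operatorname{Tr}\psi_i^2X_{i,-b}=\langle\xi_{i,b},e_i\rangle+\operatorname{Tr}e_i^2X_{i,-b}.$$
By (9) and Cauchy–Schwarz, the sum of these traces over i is
$$cs_b+O\big(s_b/b+\alpha'\sqrt{Ss_b}+\alpha S\big).$$

Now apply (6). Use $z_b\sqrt{s_bt_b}=s_b$, together with
$$1-q_b\le2t_b,\qquad1-q_b^2\ge t_b,\qquad wq_b/t_b\lesssim1/b .$$
The square root of the b-th term of (4) is then
$$\lesssim\frac{1+\sqrt{s_b}}b+\frac{\alpha(\sqrt S+S)}{t_b\sqrt{s_*}}+\alpha'\sqrt S .$$
By (8), the sum of the squares over $b\in I$ is
$$\lesssim(1+S)^2\big(b_0^{-1}+\alpha^2\Lambda^2\eta^{-12}+\alpha^2\Lambda^3\eta^{-12}\big)\lesssim(1+S)^2\eta^2 .$$

The same calculation with $e_i=0$ verifies (4) for z = 0 and $\bigotimes_i\Omega_i$ in place of $\Psi_0$. Lemma 4 provides the same unitary U in both cases.

In one direction, append $\tau_0$ and apply U. In the other, apply $U^\dagger$ and discard the oscillators. With $\bar\sigma=\bigotimes_i\sigma_i$, these channels show that
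$$\Delta\big((\Psi_1^2,\bar\sigma),\ (\Psi_0^2,\bar\sigma)\otimes(\tau_z,\tau_0)\big)\lesssim(1+S)\eta .\tag{11}$$

*Step 5: Low frequencies.* The entries of $Y_i$ have $|\omega_{jk}|<\eta^2$. Therefore
$$\Vert[Y_i,\Omega_i]\Vert_2\lesssim\eta^2\Vert Y_i\Omega_i\Vert_2 .$$
Also $\Vert Y_i\Omega_i\Vert_2\le4\Vert\xi_i\Vert_2$ and $\operatorname{Tr}\sigma_iY_i=0$.

Both $\psi_i(0)$ and the normalization of $e^{Y_i/2}\Omega_i$ equal $\Omega_i+Y_i\Omega_i/2$ up to $O(\eta^2\Vert\xi_i\Vert_2)$. By (5), $T(\Psi_0^2,\rho^Y)\lesssim\eta^2\sqrt S$. Lemma 5 with $h=\eta$, $\theta\lesssim\eta^2$ and $\beta=4\eta^5$ now gives
$$\Delta\big((\Psi_0^2,\bar\sigma),G_{v[0]}\big)\lesssim(1+S)\eta .\tag{12}$$
Here v is the sum of $16|\xi_{jk}|^2/g(\omega_{jk})$ over the low entries of all pairs.

*Step 6: Identifying the spectrum.* We have $4z_b^2\tanh(\omega_b/2)=2g(\omega_b)s_b$. So (10)–(12) compare E with $G_{\nu'}$, where
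$$\nu'=v[0]+\sum_{b\in I}2g(\omega_b)s_b\,[\omega_b].$$
This measure arises from ν in three operations:

- delete mass $\lesssim\eta^2+\nu((\Lambda,\infty))$;
- move the contribution of each remaining entry by at most $\eta^2$;
- multiply each such contribution by $1+O(\eta^2)$.

Part 3 of Lemma 3 completes the proof of (3).

*Step 7: Proof of (2).* Let $\ell=\ln(e+B)$ and $r=\alpha\ell^2$. Since Δ ≤ 1, we may assume that r is below a small absolute constant.

Suppose $S\le16\ln(1/r)$. Take $\Lambda=2\ell\ln(1/r)$, and let η be the least reciprocal of an integer with $\eta^7\ge\alpha\Lambda^2$. Lemma 1 gives $\nu((\Lambda,\infty))\lesssim r$. Then (3) gives
$$\Delta\lesssim r^{1/7}\ln^{9/7}(1/r)\lesssim r^{1/8}.$$

Suppose $S>16\ln(1/r)$. Measure each pair as in part 1 of Lemma 1, and let $S_i$ be its mass. The likelihood ratios are at most 2, so the i-th Bhattacharyya coefficient is at most $1-S_i/16$. The states of E can thus be distinguished with both errors at most $e^{-S/16}\le r$.

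Measuring $a+a^\dagger$ in each mode reduces $G_\nu$ to $G_{S[0]}$, where the errors are at most $e^{-S/8}\le r$. Testing and then preparing the corresponding state gives $\Delta\le r$. □

**Proof of Corollary 1.** The spectra are tight and have bounded mass. In (3), choose η small, then Λ large, and then let α → 0. Conclude by (1) and the definition of $\delta_\nu$. The last claim follows from Appendix A by a diagonal choice. □

**Proof of Theorem 3.** For 0 < s < 1, let $Q_s=\operatorname{Tr}\rho^s\sigma^{1-s}$. The overlap of two thermal states with mean particle numbers $\bar n_1,\bar n_2$ and relative displacement z is proportional to $\exp(-z^2/(\bar n_1+\bar n_2+1))$. Applying this at the frequencies sω and (1 − s)ω gives
$$-\ln Q_s(G_\nu)=\int\frac{\coth(\omega/2)}{4}\cdot\frac{\cosh(\omega/2)-\cosh((s-\frac12)\omega)}{\sinh(\omega/2)}\,d\nu(\omega).\tag{13}$$
The integrand is bounded and continuous, with the classical value $s(1-s)/2$ at ω = 0.

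For any finite ν, the right-hand side is analytic in $0<\operatorname{Re}s<1$. Its second derivative at $s=\frac12+it$ is
$$-\int\cos(t\omega)\,\frac{\omega^2\coth(\omega/2)}{4\sinh(\omega/2)}\,d\nu(\omega).$$
By uniqueness of cosine transforms, (13) determines ν.

For part 1, recall that $Q_s$ does not decrease under channels. It is uniformly continuous in trace distance, by Hölder's inequality and $\Vert\rho^s-\rho'^s\Vert_{1/s}\le\Vert\rho-\rho'\Vert_1^s$ [17]. Hence it is uniformly continuous for Δ. Theorem 2 then shows that ν and ν′ give the same function (13).

For part 2 we use the quantum Chernoff theorem with exponential weights [18]. It states that, for a pair F of faithful states,
$$\lim_{k\to\infty}\frac1k\ln\big(1-\delta_{F^{\otimes k}}(k\varepsilon)\big)=\min_{0\le s\le1}\big((1-s)\varepsilon+\ln Q_s(F)\big).$$
Take $F=G_\nu$. The function $\ln Q_s$ is convex and symmetric about $s=\frac12$, so these limits for ε ≥ 0 determine it. □

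**Proof of Theorem 4.** For finitely supported ν, apply Theorem 1 and Corollary 1 to the arrays of Appendix A. For general ν, round the frequencies down and truncate, which does not increase $\mu_2$, and pass to the limit. This proves the upper bound.

For the lower bound, first let ν have finite support. Consider a mode of frequency ω > 0 and mass m. Put
$$v=m\,\frac{\sinh\omega}\omega,\qquad l=2z\sinh\frac\omega2=\sqrt{\omega v/2}.$$
Normal ordering gives
$$\tau_{\omega,z}=e^{-l^2\coth(\omega/2)/2}\ \tau_{\omega,0}^{1/2}\,e^{l(a+a^\dagger)}\,\tau_{\omega,0}^{1/2}.$$

For large u, let $k=\lceil u^2v/(2\omega)\rceil$. Let χ be the uniform superposition of the number states $k-\lfloor\sqrt k\rfloor,\dots,k$, so that
$$\langle\chi,(a+a^\dagger)\chi\rangle=(2-o(1))\sqrt k .$$
Test with the projection onto $\tau_{\omega,0}^{-1/2}\chi$. Let $p_0$ and $p_1$ be the acceptance probabilities under $\tau_{\omega,0}$ and $\tau_{\omega,z}$. The test vector has at most k particles, which bounds $p_0$, and Jensen's inequality bounds the ratio:
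$$p_0\ge(1-e^{-\omega})e^{-\omega k}=e^{-(1+o(1))u^2v/2},\qquad p_1/p_0\ge e^{(1-o(1))uv}.$$
At frequency 0, the test $x>u\sqrt m$ satisfies the same bounds with v = m.

The product of these tests satisfies both bounds with $v=\mu_2^2$. Fix a small γ > 0 and take $u=(1-\gamma)\sqrt{2L}/\mu_2$. For small δ and $\varepsilon=(1-2\gamma)\mu_2\sqrt{2L}$, we get
$$p_1-e^\varepsilon p_0\ge p_0>\delta .$$
This proves the limit for finite support.

For general ν, truncate it, round it to a grid of mesh at most θ whose positive cut points are ν-null, and multiply it by $e^{-2\theta}$. Call the result ν′. Part 2 of Lemma 3, applied to approximants of ν, gives $\delta_\nu\ge\delta_{\nu'}$. The value $\mu_2(\nu')$ can be made arbitrarily close to $\mu_2(\nu)$. □

**Proof of Theorem 5.** *Part 1.* Work under the states $\sigma_i$. Step i multiplies the adversary's likelihood ratio R by $1+u_i$, where $u_i$ has conditional mean zero and $|u_i|\le2\alpha$. By Lemma 1, its conditional variance $v_i$ is at most the mass $S_i$ of that step, and some measurement attains equality.

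Give the adversary an additional observation from the pair $(\mathcal N(\sqrt{S_i-v_i},1),\mathcal N(0,1))$. This can only help it, and changes nothing when $v_i=S_i$. For every sequence of adversaries, the martingale CLT now gives
$$\ln R\Rightarrow\mathcal N(-\mu_0^2/2,\ \mu_0^2).$$
Since $\delta(\varepsilon)=1-\mathbb E\min(R,e^\varepsilon)$, part 1 follows.

*Part 2.* Frenkel's formula [19] holds for finite-dimensional states and for probability distributions. It states that
$$\mathrm{KL}(\rho\Vert\sigma)=\int_0^\infty\big(\delta_{(\rho,\sigma)}(\varepsilon)+e^{-\varepsilon}\delta_{(\sigma,\rho)}(\varepsilon)\big)\,d\varepsilon .\tag{14}$$
The classical replacement of step i thus has the same relative entropy as the step, and it is $\varepsilon_i$-DP. Its privacy loss is bounded by α, so its variance is $2+O(\alpha)$ times its mean.

By parts 2 and 3 of Lemma 1 and the boundedness of B, the means sum to $\mu_1^2/2+o(1)$. The classical CLT gives part 2.

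*Part 3.* If ν is concentrated at 0, then $\delta_\nu=\Gamma_{\mu_0}$ by definition.

Conversely, suppose $\delta_\nu=\Gamma_\mu$. Theorem 4 gives $\mu=\mu_2$. By Theorem 1 and Lemma 1, the graphs of the compositions decay exponentially in ε, uniformly along the sequence. We may therefore pass to the limit in (14), applied to the compositions. Since relative entropy is additive, this gives $\mu=\mu_1$. Finally, $\mu_1=\mu_2$ forces $\nu((0,\infty))=0$. □
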